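# Stationary Points of Gap Functions for the Generalized Nash Equilibrium Problem with Shared Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kubota and Fukushima gave conditions under which stationary points of a barrier gap function lead to solutions of a generalized Nash equilibrium problem with shared linear equalities and individual convex inequalities. We treat an arbitrary closed convex shared set $X$. First, we construct a gap function $g$ whose stationary points are equilibria whenever the pseudo-gradient has a positive definite Jacobian. Next, we show that the usual regularized gap function has this property for all such games if and only if $X$ is closed under simultaneous unilateral deviations. For any other $X$, every merit function that vanishes exactly at the equilibria, and satisfies mild continuity and boundedness conditions, has a spurious local minimizer in some strongly monotone game. Then, for a class of sets including those defined by analytic convex constraints, we prove that $g$ is optimal. It has the largest zero set among the merit functions that depend only on the point and the pseudo-gradient, satisfy mild continuity conditions, and have no spurious local minimizers in strongly monotone games. Finally, we extend the barrier method to strictly feasible shared convex inequalities and monotone games. For analytic constraints, no constraint qualification is needed at the limit.

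**Keywords.** Generalized Nash equilibrium problem, quasi-variational inequality, regularized gap function, stationary point, barrier method.

## 1 Introduction

In a generalized Nash equilibrium problem (GNEP), the strategies available to a player depend on the choices of the others. Its solutions are called generalized Nash equilibria (GNEs). We consider the jointly convex case of Rosen [17], in which the strategy profile must lie in a common closed convex set $X$.

One way to compute a GNE is to minimize a merit function. Since descent methods find only stationary points, one needs to know when these are equilibria. For a variational inequality problem (VIP), Fukushima [10] proved that positive definiteness of the Jacobian suffices for the regularized gap function. This result, like the smooth reformulation of von Heusinger and Kanzow [13], yields only normalized equilibria. The regularized gap function $f$ of a quasi-variational inequality problem (QVIP) [11] and the nonsmooth reformulations of Dreves and Kanzow [7] vanish at all GNEs. The smoothness of $f$ was studied by Harms, Kanzow and Stein [12].

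Several sufficient conditions for stationary points to be solutions are known. Bigi and Passacantando [2] impose monotonicity on the constraint functions as well as on the equilibrium bifunction. Dreves, Facchinei, Kanzow and Sagratella [6], and recently Diao, Dai and Zhang [5], use merit functions for the Karush–Kuhn–Tucker (KKT) system, under matrix conditions that couple the costs with the constraints.

Our starting point is the work of Kubota and Fukushima [14], who noted the lack of a simple condition for the QVIP. They consider shared linear equalities and individual convex inequalities, and move the latter into a barrier. Under linear independence and positive definiteness, stationary points of their gap function solve the barrier game [14, Theorem 5.4]. With boundedness and a playerwise Mangasarian–Fromovitz constraint qualification (MFCQ), their accumulation points are GNEs [14, Theorem 6.1]. For shared linear inequalities they propose slack variables and a correction step, without a convergence proof. Yin, Hong and Elia [18] recently gave a primal-dual method for shared equalities, and left shared inequalities open for that method.

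In this paper, we extend these two theorems and determine how far the first can be extended. Call $X$ *rectangular* if feasible unilateral deviations remain feasible when they are made simultaneously.

1. For every closed convex $X$, we construct a gap function $g$ whose stationary points are GNEs when the Jacobian is positive definite (Theorem 3.1). No barrier or constraint qualification is needed. On rectangular sets, including those of [14, Section 5], $g$ equals $f$.
2. Rectangularity is necessary and sufficient for $f$ to have this property in all games with a positive definite Jacobian (Theorem 4.1). If it fails, no other merit function for the full set of GNEs can help, under mild continuity and boundedness conditions (Theorem 5.1).
3. For a class of sets $X$ that includes polyhedra and sets given by analytic convex constraints, $g$ is optimal. Consider any merit function $\Psi(x,F(x))$, where $F$ is the pseudo-gradient and $\Psi$ satisfies mild continuity conditions. If its zeros are GNEs and it has no spurious local minimizers in strongly monotone games, then all its zeros are zeros of $g$ (Theorem 6.1).
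4. The barrier method extends to strictly feasible shared convex inequalities, monotone games and inexact stationary points (Theorem 7.1). Analyticity of the constraints can replace MFCQ.

The first result follows quickly once $g$ is defined. Reducing a QVIP to a VIP on an invariant set is an idea present in [14, Lemma 5.1] and in the reproducible constraint maps of Aussel and Chaipunya [1]. The main work lies in the second and third results, for which we know of no earlier counterpart.

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Euclidean inner product and norm, and $\operatorname{ri}$ and $\operatorname{aff}$ denote relative interior and affine hull. The matrix $\nabla F$ is the transposed Jacobian. Positive definite matrices need not be symmetric.

## 2 Generalized Nash Equilibrium Problem and Gap Functions

Player $\nu\in\{1,\dots,N\}$ controls the block $x^\nu$ of $x\in\mathbb R^n$ and solves
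$$\underset{x^\nu}{\text{minimize}}\ \ \theta^\nu(x^\nu,x^{-\nu})\quad\text{subject to}\ \ (x^\nu,x^{-\nu})\in X .$$

**Assumption 2.1.** *The set $X$ is nonempty, closed and convex. Each $\theta^\nu$ is convex and differentiable in $x^\nu$, and $F:=(\nabla_{x^\nu}\theta^\nu)_{\nu=1}^N$ is continuously differentiable on $\mathbb R^n$.*

This assumption is in force throughout. Let $E^\nu$ be the subspace of vectors vanishing outside block $\nu$, and let $\pi_\nu$ be the orthogonal projection onto it. A *deviation at* $x\in X$ is a vector $e\in E^1\cup\dots\cup E^N$ with $x+e\in X$. The product of the players' strategy sets is
$$S(x):=\{y\mid \pi_\nu(y-x)\text{ is a deviation at }x\text{ for all }\nu\}.$$
By convexity, $x$ is a GNE if and only if $(x,F(x))$ belongs to
$$Z_S:=\{(x,u)\mid x\in X,\ \langle u,e\rangle\ge0\text{ for every deviation }e\text{ at }x\}.$$

Fix a symmetric positive definite matrix $H$. For a closed convex set $C$, put
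$$\psi(C;x,u):=\max_{y\in C}\Big\{\langle u,x-y\rangle-\tfrac12\langle y-x,H(y-x)\rangle\Big\}.$$
For $x\in C$ this value is nonnegative, and it vanishes exactly when $\langle u,y-x\rangle\ge0$ for all $y\in C$. The regularized gap function of the QVIP is
$$f(x):=\psi(S(x);x,F(x)),\qquad x\in X,$$
and its zeros are the GNEs.

For fixed $C$, the function $\hat f(x):=\psi(C;x,F(x))$ is continuously differentiable [10]. Its gradient is $F(x)-(\nabla F(x)-H)d$, where $x+d$ is the maximizer. If $x\in C$, optimality of $x+d$ gives $\langle F(x)+Hd,d\rangle\le0$, and so
$$\langle\nabla\hat f(x),d\rangle\le-\langle d,\nabla F(x)d\rangle. \tag{1}$$

For a function $\varphi$ on $X$, write
$$\varphi^+(x;d):=\limsup_{t\downarrow0}\frac{\varphi(x+td)-\varphi(x)}{t}.$$
We call $x$ *stationary* if $\varphi^+(x;y-x)\ge0$ for all $y\in X$. Local minimizers are stationary.

A *test cost* is a $C^\infty$ function $\theta$ on $\mathbb R^n$ whose Hessian is bounded and uniformly positive definite. In the associated *test game*, every player has cost $\theta$, so $F=\nabla\theta$ is strongly monotone. Our negative results use only test games.

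## 3 A Gap Function for Shared Convex Constraints

Call a subspace $V$ *invariant at* $x\in X$ if it contains every deviation at every point of $X\cap(x+V)$. The space $\mathbb R^n$ is invariant, and intersections of invariant subspaces are invariant. Hence there is a smallest one, $V(x)$. Define
$$K(x):=X\cap(x+V(x)),\qquad g(x):=\psi(K(x);x,F(x)).$$

To compute $V(x)$, put $V_0(x):=\{0\}$, and let $V_{j+1}(x)$ be the span of all deviations at points of $X\cap(x+V_j(x))$. For polyhedral $X$, each step can be carried out by linear programming.

**Lemma 3.1.** *Let $x\in X$.*

(a) *If $e$ is a deviation at $x$, then $x+e\in K(x)$.*

(b) *If $y\in K(x)$, then $K(y)\subseteq K(x)$.*

(c) *We have $V(x)=V_n(x)$, $\operatorname{aff}K(x)=x+V(x)$, and $\pi_\nu V(x)\subseteq V(x)$ for all $\nu$.*

*Proof.* Part (a) is immediate. If $y\in K(x)$, then $V(x)$ is invariant at $y$, which gives (b).

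By induction, the subspaces $V_j(x)$ increase and lie in $V(x)$. They become constant by $j=n$, and the final one is invariant, so it equals $V(x)$. Thus $V(x)$ is spanned by deviations at points of $K(x)$. Each of these lies in some $E^\nu$ and is a difference of two points of $K(x)$. This proves (c). ■

**Theorem 3.1.** *Let $x\in X$.*

(a) *We have $g(x)\ge0$. If $g(x)=0$, then $x$ is a GNE.*

(b) *If $x$ is a stationary point of $g$ and $\nabla F(x)$ is positive definite on $V(x)$, then $g(x)=0$.*

(c) *Every solution of the VIP defined by $F$ and $X$ is a zero of $g$. If $X$ is compact or $F$ is strongly monotone, then $K(x)$ contains a zero of $g$.*

*Proof.* Part (a) follows from Lemma 3.1(a).

For (b), freeze $C:=K(x)$, and let $\hat f$ and $d\in V(x)$ be as in (1). By Lemma 3.1(b), $g\le\hat f$ on $C$, with equality at $x$. Since $x+td\in C$ for $t\in[0,1]$,
$$g^+(x;d)\le\langle\nabla\hat f(x),d\rangle\le-\langle d,\nabla F(x)d\rangle .$$
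Stationarity forces $d=0$, and hence $g(x)=0$.

The first claim in (c) holds because $K(x)\subseteq X$. Under either additional assumption, the VIP on $K(x)$ has a solution $x^*$ [8, Chapter 2]. Since $K(x^*)\subseteq K(x)$, we have $g(x^*)=0$. ■

## 4 GNEP with a Rectangular Feasible Set

We call $X$ *rectangular* if $S(x)\subseteq X$ for all $x\in X$. The sets
$$X=\Big\{x\ \Big|\ \sum_\nu A^\nu x^\nu=\beta,\ \ x^\nu\in X^\nu\text{ for all }\nu\Big\}$$
considered in [14, Section 5] are rectangular, because a deviation of player $\nu$ leaves $A^\nu x^\nu$ unchanged.

**Lemma 4.1.** *If $X$ is rectangular, then $K(x)=S(x)$ for all $x\in X$, and so $g=f$.*

*Proof.* We first show that $y\in S(x)$ implies $S(y)=S(x)$. Suppose that $y-x\in E^\mu$. The $\mu$th factors of $S(x)$ and $S(y)$ then coincide. Let $e\in E^\nu$, $\nu\ne\mu$, be a deviation at $y$. Since $x-y$ is also a deviation at $y$, we have $x+e\in S(y)\subseteq X$. Thus $e$ is a deviation at $x$. By symmetry, $S(y)=S(x)$. The general case follows by changing one block at a time.

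The closed sets $S(z)$, $z\in X$, therefore partition $X$. If $z\in\operatorname{ri}K(x)$, Lemma 3.1(c) shows that $S(z)$ contains a neighborhood of $z$ in $x+V(x)$. As $\operatorname{ri}K(x)$ is connected, it lies in one member of the partition, and so does its closure $K(x)$. This member contains $x$, so it is $S(x)$. Conversely, $S(x)\subseteq X\cap(x+V(x))=K(x)$. ■

At an interior point of $X$ we have $V(x)=\mathbb R^n$. Hence a set with nonempty interior is rectangular exactly when it is a Cartesian product over the players.

The next lemma finds, in any non-rectangular set, a boundary point with an inscribed ball at which two players compete. Let $T$ be the subspace parallel to $\operatorname{aff}X$.

**Lemma 4.2.** *Suppose that $X$ is not rectangular. After renumbering the players, there exist $\bar x\in X$, $a\in T$, $e_1\in E^1\cap T$ and $e_2\in E^2\cap T$ such that $\langle a,e_1\rangle=\langle a,e_2\rangle=1$ and*
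$$\langle a,y-\bar x\rangle\le0\qquad\forall y\in X, \tag{2}$$
$$\bar x+w\in X\qquad\text{whenever }w\in T\text{ and }\langle a,w\rangle+\|w\|^2\le0. \tag{3}$$
*Moreover, there is $s\in(0,\frac12]$ such that $-se_2$ is a deviation at every point of $X$ near $\bar x$.*

*Proof.* Take $x\in X$ and $z\in S(x)\setminus X$. Each $\pi_\nu(z-x)$ lies in $T$, so $z\in\operatorname{aff}X$. Let $B\subseteq\operatorname{ri}X$ be a closed ball of $\operatorname{aff}X$, and put $B_t:=(1-t)B+tz$.

The largest $t\in[0,1]$ with $B_t\subseteq X$ satisfies $0<t<1$. For this $t$, the ball $B_t$ meets the relative boundary of $X$ at a point $\bar x=(1-t)x_0+tz$ with $x_0\in B$. Choose $a\in T\setminus\{0\}$ satisfying (2). Since $a$ is also normal to $B_t$ at $\bar x$, we may scale it so that $B_t$ has center $\bar x-a/2$. Then (3) says that $B_t\subseteq X$.

Since $x_0\in\operatorname{ri}X$, we have $\langle a,x_0-\bar x\rangle<0$, and hence $\langle a,z-\bar x\rangle>0$. Put $c_\nu:=\langle a,\pi_\nu(z-x)\rangle$ and $c:=\langle a,\bar x-x\rangle\ge0$. By (2), $c_\nu\le c$ for every $\nu$, whereas $\sum_\nu c_\nu>c$. So at least two of the $c_\nu$ are positive, say $c_1$ and $c_2$. Set $e_\nu:=\pi_\nu(z-x)/c_\nu$ for $\nu=1,2$.

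Finally, if $s>0$ and $s\|e_2\|^2<1$, then $\bar x-se_2\in\operatorname{ri}B_t$. This gives the last claim. ■

**Lemma 4.3.** *Let $b,c\in\mathbb R^n$ satisfy $\langle b,c\rangle>0$. There is $\Lambda>0$, depending only on $b$ and $c$, with the following property. For all $\bar x,\bar u\in\mathbb R^n$ and $\gamma\in\mathbb R$, there is a test cost $\theta$ such that $\nabla\theta$ is $\Lambda$-Lipschitz, $\nabla\theta(\bar x)=\bar u$, and*
$$\langle\nabla\theta(\bar x+w)-\bar u,b\rangle=\langle c,w\rangle+\gamma\|w\|^2\qquad\text{for all small }w. \tag{4}$$

*Proof.* The symmetric matrix
$$Q:=\frac{cc^\top}{\langle b,c\rangle}+I-\frac{bb^\top}{\|b\|^2}$$
is positive definite and satisfies $Qb=c$. With $t(w):=\langle b,w\rangle/\|b\|^2$, the homogeneous cubic
$$q(w):=t(w)\|w\|^2-\tfrac23t(w)^3\|b\|^2$$
satisfies $\langle\nabla q(w),b\rangle=\|w\|^2$. Take a smooth compactly supported function $\chi$ equal to one near the origin, and set
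$$\theta(\bar x+w):=\langle\bar u,w\rangle+\tfrac12\langle w,Qw\rangle+\gamma\chi(w/\delta)q(w).$$
The last term equals $\gamma\delta^3(\chi q)(w/\delta)$, so its Hessian is uniformly $O(\delta)$. For small $\delta$ we have $\frac12Q\preceq\nabla^2\theta\preceq2Q$. All claims follow with $\Lambda=2\|Q\|$. ■

**Theorem 4.1.** *For a nonempty closed convex set $X$, the following are equivalent.*

(a) *$X$ is rectangular.*

(b) *In every game with $\nabla F$ positive definite on $X$, every stationary point of $f$ is a GNE.*

(c) *In every test game, every strict local minimizer of $f$ on $X$ is a GNE.*

*Proof.* Theorem 3.1 and Lemma 4.1 show that (a) implies (b). Clearly (b) implies (c).

Suppose that (a) fails, and use the notation of Lemma 4.2. Put
$$\bar d:=-se_2,\qquad \bar u:=-\pi_1a-H\bar d,\qquad \gamma:=(1+\|a\|\|e_1\|)^2 .$$
By Lemma 4.3, there is a test game with $F(\bar x)=\bar u$ and
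$$\langle F(\bar x+w)-\bar u,e_2\rangle=\langle a,w\rangle+(\gamma+1)\|w\|^2\qquad\text{for small }w.$$
For $y\in S(\bar x)$, (2) gives
$$\langle\bar u+H\bar d,\,y-\bar x-\bar d\rangle=-\langle a,\pi_1(y-\bar x)\rangle\ge0 .$$
Thus $\bar x+\bar d$ is the maximizer defining $f(\bar x)$, and $f(\bar x)=\frac12\langle\bar d,H\bar d\rangle>0$. So $\bar x$ is not a GNE.

Let $x=\bar x+w\in X$ be close to $\bar x$, and put
$$t:=\max\{0,-\langle a,w\rangle-\gamma\|w\|^2\}\le\|a\|\|w\|.$$
If $t>0$, then $\langle a,w+te_1\rangle=-\gamma\|w\|^2$ and $\|w+te_1\|^2\le\gamma\|w\|^2$. By (3), $te_1$ is a deviation at $x$, and this is trivial if $t=0$. Hence $x+\bar d+te_1\in S(x)$. Using this point in the definition of $f(x)$, we obtain
$$f(x)\ge f(\bar x)+s\langle F(x)-\bar u,e_2\rangle+t\Big(-\langle F(x)+H\bar d,e_1\rangle-\tfrac t2\langle e_1,He_1\rangle\Big).$$
The factor multiplying $t$ tends to $1$ as $w\to0$, so it is at least $s$ for small $w$. Therefore
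$$f(x)\ge f(\bar x)+s\big(\langle a,w\rangle+(\gamma+1)\|w\|^2+t\big)\ge f(\bar x)+s\|w\|^2 .$$
Thus $\bar x$ is a strict local minimizer, and (c) fails. ■

## 5 Other Merit Functions

We now show that the failure in Theorem 4.1 is not peculiar to $f$. A pair $(a,b)$ is a *proximal normal* to $Z\subseteq\mathbb R^n\times\mathbb R^n$ at $(\bar x,\bar u)\in Z$ if, for some $C>0$,
$$\langle a,x-\bar x\rangle+\langle b,u-\bar u\rangle\le C\big(\|x-\bar x\|^2+\|u-\bar u\|^2\big) \tag{5}$$
for all $(x,u)\in Z$ near $(\bar x,\bar u)$. The obstruction will be a proximal normal with $\langle a,b\rangle<0$. The absence of such normals is a form of the positive semidefinite coderivative condition used to characterize maximal monotonicity; see [3].

**Lemma 5.1.** *Let $(a,b)$ be a proximal normal to $Z$ at $(\bar x,\bar u)$ with $\langle a,b\rangle<0$. There exist a test cost $\theta$ with $\nabla\theta(\bar x)=\bar u$ and a number $\delta>0$ such that, for $\varepsilon\in[0,\delta]$ and $\|x-\bar x\|\le\delta$,*
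$$(x,\nabla\theta(x)+\varepsilon b)\in Z\iff\varepsilon=0\text{ and }x=\bar x .$$

*Proof.* Apply Lemma 4.3 with $c=-a$ and $\gamma=C(1+2\Lambda^2)+1$. Let $x=\bar x+w$ and $u=\nabla\theta(x)+\varepsilon b$, with $w$ and $\varepsilon\ge0$ small, and suppose that $(x,u)\in Z$. By (4) and (5),
$$\gamma\|w\|^2+\varepsilon\|b\|^2\le C\big((1+2\Lambda^2)\|w\|^2+2\varepsilon^2\|b\|^2\big).$$
For $2C\varepsilon<1$, this forces $w=0$ and $\varepsilon=0$. The converse is clear. ■

In the next two statements, $\mathcal D\subseteq\mathbb R^n\times\mathbb R^q$ is closed and $q\ge0$. The auxiliary variable $z\in\mathbb R^q$ may represent multipliers or slacks.

**Lemma 5.2.** *Let $\varphi:[0,1]\times\mathcal D\to[0,\infty]$ be lower semicontinuous, and let $\delta>0$. Suppose that*

- *the set $Y:=\{z\mid(\bar x,z)\in\mathcal D,\ \varphi(0,\bar x,z)=0\}$ is bounded;*
- *$\varphi(\varepsilon,\bar x,\bar z)\to0$ as $\varepsilon\downarrow0$ for some $\bar z\in Y$;*
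- *$\varphi(0,x,z)>0$ whenever $0<\|x-\bar x\|\le\delta$.*

*Then, for all small $\varepsilon>0$, $\varphi(\varepsilon,\cdot)$ has a local minimizer $(x_\varepsilon,z_\varepsilon)$ on $\mathcal D$ with finite value and $\|x_\varepsilon-\bar x\|<\delta$.*

*Proof.* Take $R>\sup_{z\in Y}\|z\|$. Minimize $\varphi(\varepsilon,\cdot)$ over the compact subset of $\mathcal D$ where $\|x-\bar x\|\le\delta$ and $\|z\|\le R$. The minimum tends to zero as $\varepsilon\downarrow0$. By lower semicontinuity, every accumulation point of minimizers lies in $\{\bar x\}\times Y$. Hence both added constraints are inactive for small $\varepsilon$. ■

**Theorem 5.1.** *Suppose that $X$ is not rectangular. There exist $\bar x\in X$ and test games $\Gamma_\varepsilon$, with costs $\theta+\varepsilon\langle b,\cdot\rangle$, having the following property.*

*Let $\varphi:[0,1]\times\mathcal D\to[0,\infty]$ be lower semicontinuous, and continuous in $\varepsilon$ for fixed $(x,z)$. Suppose that $x$ is a GNE of $\Gamma_0$ if and only if $\varphi(0,x,z)=0$ for some $z$, and that these $z$ form a bounded set when $x=\bar x$. Then, for all small $\varepsilon>0$, $\varphi(\varepsilon,\cdot)$ has a local minimizer with finite value whose $x$-component is not a GNE of $\Gamma_\varepsilon$.*

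*Proof.* Use Lemma 4.2 and put $\bar u:=-\pi_1a$. By (2), $(\bar x,\bar u)\in Z_S$. Let $(x,u)\in Z_S$ be near $(\bar x,\bar u)$, and write $w=x-\bar x$.

Since $-se_2$ is a deviation at $x$, we have $\langle u,e_2\rangle\le0=\langle\bar u,e_2\rangle$. Since $\langle u,e_1\rangle$ is close to $-1$, no positive multiple of $e_1$ is a deviation at $x$. Thus $x\notin\operatorname{ri}X$, and (3) gives $\langle a,w\rangle+\|w\|^2\ge0$. Adding these inequalities yields
$$\langle-a,w\rangle+\langle e_2,u-\bar u\rangle\le\|w\|^2 .$$
So $(-a,e_2)$ is a proximal normal to $Z_S$, and $\langle-a,e_2\rangle=-1$.

Lemma 5.1, with $b=e_2$, gives $\theta$ and $\delta$ such that $\bar x$ is the only GNE of $\Gamma_0$ within distance $\delta$ of $\bar x$, while $\Gamma_\varepsilon$ has no GNE there for small $\varepsilon>0$. Now apply Lemma 5.2. ■

The theorem does not restrict how $\varphi$ is computed from the game. It covers Nikaido–Isoda reformulations whenever they are lower semicontinuous. It also covers continuous KKT residuals whenever multipliers exist at the equilibria and are bounded at $\bar x$.

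## 6 Maximality of the Gap Function

On a non-rectangular set, such a merit function must therefore give up some equilibria to avoid spurious local minimizers. We now determine which equilibria it can keep.

A *residual* is a lower semicontinuous function $\Psi:\mathbb R^n\times\mathbb R^n\to[0,\infty]$ such that

- its zero set $Z(\Psi)$ is contained in $Z_S$;
- $\Psi(x,\cdot)$ is continuous at $u$ whenever $(x,u)\in Z(\Psi)$.

It is *reliable* if, in every test game, each local minimizer of $\Psi(x,F(x))$ with finite value is a zero. Define $\Psi_K(x,u):=\psi(K(x);x,u)$ for $x\in X$, and $\Psi_K(x,u):=\infty$ otherwise. Thus $g(x)=\Psi_K(x,F(x))$ on $X$.

**Assumption 6.1.** *For all $x,y\in X$ and $t\in(0,1)$, we have $x'+t(y-x)\in X$ for all $x'\in X$ sufficiently close to $x$.*

Let $D(x):=\{d\mid x+td\in X\text{ for some }t>0\}$ be the convex cone of feasible directions, and let $D_0(x):=D(x)\cap(-D(x))$ be its lineality space. The argument for part (a) below is the one underlying Rockafellar's faithfully convex functions [16].

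**Lemma 6.1.** (a) *If a real analytic convex function on $\mathbb R^n$ is constant on a segment, it is constant on every line parallel to that segment. Consequently, Assumption 6.1 holds if $X$ is defined by linear equations and finitely many inequalities $h_j\le0$ with $h_j$ real analytic and convex on $\mathbb R^n$.*

(b) *Let Assumption 6.1 hold, and let $\bar x\in X$ and $d\in D(\bar x)$. For all $x\in X$ near $\bar x$,*
$$d\in D(x),\qquad D_0(\bar x)\subseteq D_0(x),\qquad V(\bar x)\subseteq V(x).$$

*Proof.* (a) By analyticity, the function is constant on the line through the segment. A finite convex function that is constant on a line is constant on all parallel lines [15, Corollary 8.6.1].

Now let $x,y\in X$ and $t\in(0,1)$. If $h_j(x+t(y-x))<0$, this inequality persists when the base point $x$ is replaced by a nearby $x'$. Otherwise $h_j$ vanishes on $[x,y]$ by convexity, and then $h_j(x'+t(y-x))=h_j(x')\le0$.

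(b) The first claim follows directly from the assumption. The second follows by applying the first to a basis of $D_0(\bar x)$ and its negative.

For the third, we show by induction that $V_j(\bar x)\subseteq V_j(x)$ for $x\in X$ near $\bar x$. The space $V_{j+1}(\bar x)$ is spanned by finitely many deviations $e$ at points $z\in X\cap(\bar x+V_j(\bar x))$. For $x$ near $\bar x$, both $x+\frac12(z-\bar x)$ and $x+\frac12(z+e-\bar x)$ lie in $X$. The first point lies in $x+V_j(x)$, so $e\in V_{j+1}(x)$. ■

**Theorem 6.1.** *Let Assumption 6.1 hold. Then $\Psi_K$ is a reliable residual, and $Z(\Psi)\subseteq Z(\Psi_K)$ for every reliable residual $\Psi$. In particular, in every game, each zero of $\Psi(x,F(x))$ is a zero of $g$.*

*Proof.* Let $\bar x\in X$, $y\in K(\bar x)$ and $t\in(0,1)$. By Assumption 6.1 and Lemma 6.1(b), $x+t(y-\bar x)\in K(x)$ for all $x\in X$ near $\bar x$. Use this point in the definition of $\Psi_K(x,u)$, let $(x,u)\to(\bar x,\bar u)$, and then let $t\uparrow1$. This shows that $\Psi_K$ is lower semicontinuous. For $x\in X$ it is finite and convex in $u$, hence continuous in $u$. By Lemma 3.1(a) and Theorem 3.1(b), it is a reliable residual.

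Now let $\Psi$ be a reliable residual, and put $Z:=Z(\Psi)$, a closed set.

*Step 1: every proximal normal $(a,b)$ to $Z$ satisfies $\langle a,b\rangle\ge0$.* Otherwise, take $\theta$ from Lemma 5.1 and apply Lemma 5.2, with $q=0$, to $\varphi(\varepsilon,x):=\Psi(x,\nabla\theta(x)+\varepsilon b)$. For small $\varepsilon>0$ we obtain a local minimizer with finite positive value. This contradicts reliability.

*Step 2: an extremal counterexample.* Call $(x,u)\in Z$ *bad* if $\langle u,d\rangle<0$ for some $d\in D(x)\cap V(x)$. The bad pairs are exactly the points of $Z\setminus Z(\Psi_K)$. Suppose that they exist. Choose one, $(\bar x,\bar u)$, with $\dim D_0(\bar x)$ maximal, and fix a corresponding direction $d$.

We claim that some deviation $e$ at $\bar x$ satisfies $-e\notin D(\bar x)$. Suppose not. Then $W:=V_1(\bar x)\subseteq D_0(\bar x)$, and $\bar u\perp W$ because $(\bar x,\bar u)\in Z_S$. Let $e'$ be a deviation at a point $z\in X\cap(\bar x+W)$. For some $s>0$ we have $\bar x-s(z-\bar x)\in X$. A convex combination of this point with $z+e'$ gives
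$$\bar x+\frac{s}{1+s}\,e'\in X,$$
so $e'\in W$. Thus $W$ is invariant and $V(\bar x)=W$, which contradicts $\langle\bar u,d\rangle<0$. This proves the claim.

Fix such an $e$. By Lemma 6.1(b), there is $r>0$ such that, for all $x\in X$ with $\|x-\bar x\|\le2r$,
$$d,e\in D(x),\qquad D_0(\bar x)\subseteq D_0(x),\qquad V(\bar x)\subseteq V(x).$$
By the same lemma, the set
$$\Omega:=\{x\in X\mid\|x-\bar x\|\le r,\ -e\notin D(x)\}$$
is compact, and it contains $\bar x$. For $(x,u)\in Z$ with $\|x-\bar x\|\le r$, we have
$$\langle u,e\rangle\ge0,\qquad\text{and}\qquad\langle u,d\rangle<0\ \Longrightarrow\ x\in\Omega. \tag{6}$$
The first relation holds because a positive multiple of $e$ is a deviation at $x$. For the second, $\langle u,d\rangle<0$ makes $(x,u)$ bad. Maximality then gives $D_0(x)=D_0(\bar x)$, and this space does not contain $e$.

*Step 3: a penalized problem.* We construct a proximal normal that violates Step 1 by doubling variables, as in the theory of viscosity solutions [4]. Choose constants in the following order.

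- Take $\lambda>0$ so small that $\tanh\langle\bar u,d\rangle+\lambda\langle\bar u,e\rangle=:-3\eta<0$.
- Define $R$ by $\lambda R=\frac2r(\|d\|+\lambda\|e\|)+2$.
- Take $t_0\in(0,1)$ with $Rt_0\le\eta$ and $t_0\|e\|\le r/2$.
- Let $m$ be the minimum of $\operatorname{dist}(x-te,X)$ over $\Omega\times[t_0,1]$, which is positive. Take $\sigma>0$ with $m^2/(2\sigma)\ge R+1$ and $\sqrt{2\sigma}\le r/2$.
- Take $\varepsilon>0$ with $\varepsilon\|\bar u\|^2\le\eta$ and $2\sqrt\varepsilon\,\big(\frac2r+\sqrt{2/\sigma}\big)\le1$.

Writing $v:=x-te-z$, minimize
$$J:=\tanh\langle u,d\rangle+\lambda\langle u,e\rangle+\frac{\|x-\bar x\|^2}{r^2}+\varepsilon\|u\|^2+\frac{\|v\|^2}{2\sigma}-Rt$$
subject to $(x,u)\in Z$, $x\in\Omega$, $z\in X$ and $t\in[0,1]$. The feasible set is closed and $J$ is coercive on it, so a minimizer $(x,u,z,t)$ exists. Comparison with $(\bar x,\bar u,\bar x,0)$ shows that $J\le-2\eta$ at this point.

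If $t\ge t_0$, then (6) and the choice of $\sigma$ give $J\ge-1+(R+1)-R=0$, which is impossible. Hence $t<t_0$ and $Rt\le\eta$. Using (6) again,
$$\tanh\langle u,d\rangle+\frac{\|x-\bar x\|^2}{r^2}+\varepsilon\|u\|^2+\frac{\|v\|^2}{2\sigma}\le-\eta .$$
It follows that
$$\langle u,d\rangle<0,\quad\|x-\bar x\|<r,\quad\varepsilon\|u\|<\sqrt\varepsilon,\quad\|v\|<\sqrt{2\sigma},\quad\|z-\bar x\|\le2r. \tag{7}$$

*Step 4: the contradiction.* By (6) and (7), every pair of $Z$ near $(x,u)$ has its first component in $\Omega$. So $(x,u)$ locally minimizes the smooth function $J(\cdot,\cdot,z,t)$ over $Z$. Consequently, $(a,b):=-\nabla_{(x,u)}J$ is a proximal normal to $Z$. Explicitly,
$$-a=\frac{2(x-\bar x)}{r^2}+\frac v\sigma,\qquad -b=\zeta d+\lambda e+2\varepsilon u,$$
where $\zeta:=\tanh'\langle u,d\rangle\in(0,1]$.

Optimality in $z$ means that $z$ is the projection of $x-te$ onto $X$. Since $d\in D(z)$ by (7), we get $\langle v,d\rangle\le0$. Optimality in $t<1$ gives $\langle v,e\rangle/\sigma\le-R$. Together with (7), these yield
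$$\langle a,b\rangle\le\frac2r(\|d\|+\lambda\|e\|)-\lambda R+2\sqrt\varepsilon\Big(\frac2r+\sqrt{2/\sigma}\Big)\le-1 .$$
This contradicts Step 1. Hence there is no bad pair. ■

**Corollary 6.1.** *Under Assumption 6.1, a reliable residual with zero set $Z_S$ exists if and only if $X$ is rectangular.*

*Proof.* If $X$ is rectangular, take $\Psi_K$ and use Lemma 4.1. Otherwise, apply Theorem 5.1 with $q=0$, noting that its proof uses continuity in $\varepsilon$ only at a zero of $\varphi$. ■

## 7 Convergence of the Barrier Method

The function $g$ may be discontinuous (Example 3 below). We now give a method whose subproblems are smooth. This section does not use Assumption 6.1.

**Assumption 7.1.** *We have $X=\{x\mid Ax=\beta,\ h_j(x)\le0,\ j=1,\dots,l\}$, where the functions $h_j:\mathbb R^n\to\mathbb R$ are convex and twice continuously differentiable. The set $X^\circ:=\{x\in X\mid h_j(x)<0\text{ for all }j\}$ is nonempty.*

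Each $h_j$ may depend on all players, and $A$ may have any rank. Put
$$L:=\sum_{\nu=1}^N(\ker A\cap E^\nu),\qquad B(x):=-\sum_{j=1}^l\log(-h_j(x)).$$
Every deviation lies in $L$, so $V(x)\subseteq L$ for all $x\in X$. Given $\rho_k>0$ and $\tau_k\ge0$, define
$$G_k(x):=F(x)+\tau_kx+\rho_k\nabla B(x),\qquad g_k(x):=\psi(x+L;x,G_k(x)).$$
The maximizer is $x+d_k(x)$, where $d_k(x)\in L$ is determined by
$$\langle G_k(x)+Hd_k(x),v\rangle=0\qquad\forall v\in L. \tag{8}$$
Thus $g_k$ is a fixed quadratic form evaluated at $G_k(x)$. It is continuously differentiable where all $h_j<0$, and $\nabla g_k=-\nabla G_k\,d_k$.

**Algorithm 7.1.** *Choose $\rho_k>0$ and $\tau_k\ge0$ tending to zero, and tolerances $\varepsilon_k\ge0$. For each $k$, find $x_k\in X^\circ$ such that*
$$|\langle\nabla g_k(x_k),v\rangle|\le\varepsilon_k\|v\|\qquad\forall v\in L.$$

Any stationary point of $g_k$ on $X^\circ$ is acceptable with $\varepsilon_k=0$.

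**Theorem 7.1.** *Let Assumption 7.1 hold, and let $\{x_k\}$ be generated by Algorithm 7.1. Suppose that*
$$\langle v,\nabla G_k(x_k)v\rangle\ge\mu_k\|v\|^2\qquad\forall v\in L,$$
*where $\mu_k>0$ and $\varepsilon_k/\mu_k\to0$.*

(a) *If $\varepsilon_k=0$, then $g_k(x_k)=0$.*

(b) *Let $x_\infty$ be an accumulation point of $\{x_k\}$. Suppose that every $h_j$ that vanishes identically on $Y:=X\cap(x_\infty+L)$ is real analytic. Then $g(x_\infty)=0$, and so $x_\infty$ is a GNE.*

*Proof.* With $d:=d_k(x_k)$, we have
$$\mu_k\|d\|^2\le-\langle\nabla g_k(x_k),d\rangle\le\varepsilon_k\|d\|.$$
So $\|d\|\le\varepsilon_k/\mu_k$, which proves (a).

Let $v\in L$ satisfy $x_k+v\in X$. Convexity gives $\langle\nabla h_j(x_k),v\rangle\le-h_j(x_k)$, and hence the classical barrier estimate $\langle\nabla B(x_k),v\rangle\le l$ (see [9]). By (8),
$$\langle F(x_k)+\tau_kx_k,v\rangle\ge-l\rho_k-\|H\|\frac{\varepsilon_k}{\mu_k}\|v\|. \tag{9}$$

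Pass to a subsequence converging to $x_\infty$. By averaging, choose $\hat y\in Y$ with $h_j(\hat y)<0$ for every $h_j$ that does not vanish identically on $Y$. Fix $y\in Y$ and $t\in(0,1)$, and put
$$v:=(1-t)y+t\hat y-x_\infty\in L.$$
If $h_j(\hat y)<0$, then $h_j(x_\infty+v)<0$, so $h_j(x_k+v)<0$ for large $k$. Every other $h_j$ is analytic and vanishes on $[x_\infty,x_\infty+v]$. For these, Lemma 6.1(a) gives $h_j(x_k+v)=h_j(x_k)<0$.

Thus (9) applies for large $k$. Letting $k\to\infty$ and then $t\downarrow0$, we obtain $\langle F(x_\infty),y-x_\infty\rangle\ge0$. Since $K(x_\infty)\subseteq Y$, part (b) follows. ■

Theorem 7.1 contains Theorems 5.4 and 6.1 of [14]. In their setting $\tau_k=\varepsilon_k=0$, and $g_k$ is their function $f_{\rho_k}$ on $X^\circ$. By Motzkin's theorem of the alternative, their MFCQ gives a direction in $L$ along which all constraints active at $x_\infty$ strictly decrease. Hence no $h_j$ vanishes identically on $Y$. Their linear independence and boundedness assumptions are not needed for these conclusions.

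If $F$ is merely monotone, one may take $\mu_k=\tau_k>0$, since $B$ is convex. If the iterates are kept in $x_1+L$, then $x_1\in Y$, and the hypothesis of (b) holds for arbitrary $h_j$.

## 8 Examples

We take $H=I$ throughout.

**Example 1.** Let two players with scalar strategies share the constraint $x^1+x^2\le0$ and the cost
$$\theta(x)=(x^1)^2+x^1x^2+\tfrac12(x^2)^2-x^1+\tfrac12x^2 .$$
With the slack $s:=-x^1-x^2\ge0$, near the origin we have
$$f(x)=\tfrac18+s\big(\tfrac12-2x^1-x^2\big).$$
The origin is thus a local minimizer of $f$ that is not a GNE. In contrast, the only stationary point of $g$ is the GNE $(\frac32,-2)$.

**Example 2.** Let $x^\nu=(s^\nu,t^\nu)$ and $\theta^\nu=\frac12(s^\nu)^2+\frac12(t^\nu-1)^2$ for $\nu=1,2$. The shared constraints are $s^1+s^2=1$ and $t^1+t^2\le1$. The GNEs are the feasible points with $t^1+t^2=1$ and $0\le t^1\le1$.

The VIP on $X$ has the single solution with all coordinates equal to $\frac12$. The zeros of $g$ form the whole line of feasible points with $t^1=t^2=\frac12$. By Theorem 6.1, no reliable residual vanishes at any further GNE.

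**Example 3.** Let $X=\{x\in\mathbb R^2\mid x^1/2\le x^2\le2x^1\}$, with common cost $\frac12\|x-(1,1)\|^2$. Neither player can move at the origin, so $V(0)=\{0\}$ and $g(0)=0$. Elsewhere $V(x)=\mathbb R^2$, and $g(x)\to1$ as $x\to0$. Thus $g$ detects the isolated GNE at the origin, and is discontinuous there.

**Example 4.** Let $x^\nu=(s^\nu,t^\nu)$, and define $X$ by $\sum_\nu s^\nu=\beta$ and $h^\nu(s^1,\dots,s^N,t^\nu)\le0$ for all $\nu$, with each $h^\nu$ jointly convex. A deviation of player $\nu$ changes only $t^\nu$, so $X$ is rectangular. Theorem 4.1 applies even though the inequalities couple the players and may be nonsmooth.

## 9 Conclusion

For every closed convex shared set, the gap function $g$ has only equilibria as stationary points when the Jacobian is positive definite. The usual regularized gap function has this property in all such games exactly on rectangular sets. Under Assumption 6.1, $g$ has the largest zero set of any reliable residual. Under the hypotheses of Theorem 7.1, accumulation points of a smooth barrier method are zeros of $g$. We have not settled whether the zero set of $g$ remains an upper bound without Assumption 6.1, and we have not treated constraints that differ from player to player.
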